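# Turnpikes, almost periodic solutions and convexity for forced systems with a coercive or periodic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the integrands $\frac12|u|^2+V(x)-p(t)\cdot x$ on $\mathbb R^n$, where $V\in C^1$ has a coercive gradient and $p$ is almost periodic with frequencies in a given nonzero rational vector space. Three statements are shown to be equivalent: the strong turnpike property holds for generic $p$; the Euler–Lagrange equation has an almost periodic solution for a dense set of $p$; either $V$ is convex or the space of frequencies is one-dimensional. For every such nonconvex $V$ and any two rationally independent frequencies, there is a trigonometric polynomial $p$ such that no forcing uniformly close to $p$ admits an almost periodic solution, minimizing or not. The last assertion is also proved, with $p$ of mean zero, for every nonconstant periodic $C^1$ potential, in particular for the pendulum.

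*Mathematics subject classification*: primary 49J99, 34C27; secondary 54E52.

*Keywords and phrases*: almost periodic solution, convexity, forced pendulum, generic property, turnpike property.

## 1. Introduction and main results

This paper concerns the variational problems

$$\text{(P)}\qquad I_p(T_1,T_2,x)=\int_{T_1}^{T_2}f_p(t,x(t),x'(t))\,dt\to\min,\qquad x(T_1),\ x(T_2)\ \text{given},$$

with $f_p(t,x,u)=\frac12|u|^2+V(x)-p(t)\cdot x$, and their Euler–Lagrange equation

$$(\mathrm E_p)\qquad x''=F(x)-p(t),\qquad F=\nabla V.$$

Here $n\ge1$, $V\in C^1(\mathbb R^n)$, and $p:\mathbb R\to\mathbb R^n$ is almost periodic (a.p.) in the sense of Bohr. In economic terms $p$ is a path of prices.

An absolutely continuous (a.c.) function on a compact interval is a *$\delta$-approximate solution* if its action exceeds the infimum of (P), for its own endpoint values, by at most $\delta$.

Following Zaslavski [16], we say that $f_p$ has the *strong turnpike property* (STP), with a bounded locally a.c. *turnpike* $X:[0,\infty)\to\mathbb R^n$, if the following holds. Given $K,\epsilon>0$, there are $\delta,L>0$ such that every $\delta$-approximate solution $v$ on $[T_1,T_2]\subset[0,\infty)$, with $T_2-T_1\ge2L$ and $|v(T_i)|\le K$, satisfies $|v-X|\le\epsilon$ on $[\tau_1,\tau_2]$ for some $\tau_1\in[T_1,T_1+L]$ and $\tau_2\in[T_2-L,T_2]$. In addition, $\tau_i=T_i$ whenever $|v(T_i)-X(T_i)|\le\delta$.

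A central question of turnpike theory is how far the convexity assumptions of its classical theorems can be dropped (see [14] for a survey). Zaslavski showed that the turnpike property is generic when the whole nonautonomous integrand may be perturbed [15], and he characterized (STP) in [16]. We ask what happens when $V$ is fixed and only the a.p. prices vary.

This is tied to an older question, because (STP) produces an a.p. solution of $(\mathrm E_p)$ (Proposition 3.2). For convex Lagrangians and monotone fields, existence of a.p. solutions and density of the solvable forcing terms were studied by Blot [4, 5] and by Blot, Cieutat and Mawhin [6]. Without monotonicity, there are specially constructed equations with bounded solutions and no a.p. solution [8, 12]. For the pendulum, Hamel's theorem gives a periodic solution for every periodic forcing of mean zero (see [9]). The passage to a.p. forcing was examined by Ortega [11], the closest predecessor of Theorem 1.3.

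We answer both questions for all potentials satisfying

$$\text{(A)}\qquad \lim_{|x|\to\infty}\frac{(x-y)\cdot F(x)}{|x|}=+\infty\quad\text{for every }y\in\mathbb R^n.$$

Examples are polynomials of degree at least two with positive definite leading form, and sums of a superlinear convex $C^1$ function and a $C^1$ function with bounded gradient.

For a $\mathbb Q$-linear subspace $\Lambda\subset\mathbb R$, let $AP_\Lambda$ be the closure, in the supremum norm $\|\cdot\|$, of the $\mathbb R^n$-valued trigonometric polynomials with frequencies in $\Lambda$. Thus $AP_{\mathbb R}$ consists of all a.p. functions. An *a.p. solution* may have arbitrary frequencies and need not minimize anything.

**THEOREM 1.1.** *Let $V\in C^1(\mathbb R^n)$ satisfy (A) and let $\Lambda\ne\{0\}$ be a $\mathbb Q$-linear subspace of $\mathbb R$. The following are equivalent.*

(i) *$f_p$ has (STP) for all $p$ in a dense $G_\delta$ subset of $AP_\Lambda$.*

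(ii) *$(\mathrm E_p)$ has an a.p. solution for all $p$ in a dense subset of $AP_\Lambda$.*

(iii) *$V$ is convex or $\dim_{\mathbb Q}\Lambda=1$.*

Call an a.p. function $p$ *obstructed* if there is $\epsilon>0$ such that $(\mathrm E_q)$ has no a.p. solution whenever $q$ is a.p. and $\|q-p\|<\epsilon$. The obstructed functions form an open set. Put $\mathbb T^2=\mathbb R^2/2\pi\mathbb Z^2$. The main part of Theorem 1.1 is contained in the next result.

**THEOREM 1.2.** *Let $V\in C^1(\mathbb R^n)$ be nonconvex and satisfy (A), and let $\omega=(\omega_1,\omega_2)$ have rationally independent components. Then the trigonometric polynomials $P:\mathbb T^2\to\mathbb R^n$ for which $t\mapsto P(t\omega)$ is obstructed are dense in $L^2(\mathbb T^2;\mathbb R^n)$.*

For periodic potentials there is no a priori bound on solutions, and the natural forcings have mean zero.

**THEOREM 1.3.** *Let $V\in C^1(\mathbb R^n)$ be nonconstant and periodic with respect to a lattice of full rank, and let $\omega\in\mathbb R^2$ have rationally independent components. Then there is a trigonometric polynomial $P:\mathbb T^2\to\mathbb R^n$ of mean zero such that $t\mapsto P(t\omega)$ is obstructed.*

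Thus the analogue of Hamel's theorem fails, stably, for every pair of independent frequencies. Rotating solutions are unbounded and are not excluded.

Three facts underlie the proof of Theorem 1.2. An a.p. solution yields approximate solutions that depend continuously on the phase of the forcing. A rapidly oscillating forcing can replace $V$ by any average of its translates, which is the idea of vibrational control [10]. Finally, the averages of any nonconvex superlinear potential include one that confines solutions and one that has a fold. No continuous family can pass the fold. The last fact is the new ingredient that allows arbitrary $V$ and arbitrary dimension.

Sections 3 and 4 treat the turnpike property, Sections 5–7 prove Theorems 1.2 and 1.1, and Section 8 proves Theorem 1.3.

## 2. Auxiliary results

We use standard facts on a.p. functions [7]. The hull $\mathcal H(p)$, which is the uniform closure of the translates of $p$, is compact. Mean values are denoted by $\langle\cdot\rangle$.

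The numerator in (A) is affine in $y$, so the limit is uniform for $y$ in bounded sets. Condition (A) implies that $V$ is superlinear: $V(x)/|x|\to\infty$. Hence $f_p$ belongs to the class $\mathcal M$ of [16], with $\psi(t)=t/2$.

A locally a.c. function $v$ on $[0,\infty)$ is *good* if $I_p(0,T,v)-I_p(0,T,y)$ is bounded above in $T$ for every locally a.c. $y$. It is *overtaking optimal* if the upper limit of this difference as $T\to\infty$ is nonpositive whenever $y(0)=v(0)$.

**PROPOSITION 2.1** ([16, Theorem 1.3 and Propositions 1.1, 2.2, 2.4, 4.1]). *Let (A) hold and let $p$ be a.p. All intervals below lie in $[0,\infty)$.*

(a) *For each $K$, the 1-approximate solutions on intervals of length at least 1, with endpoint values bounded by $K$, are uniformly bounded.*

(b) *A function is good if and only if it is bounded and, for some $M$, is an $M$-approximate solution on every $[0,T]$.*

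(c) *(STP) holds with a given bounded locally a.c. turnpike $X$ if and only if:*

- (P1) *the difference of any two good functions tends to zero;*
- (P2) *$X$ is the unique overtaking optimal function starting at $X(0)$;*
- (P3) *for all $K,\epsilon>0$ there are $\delta,l>0$ such that every $\delta$-approximate solution on an interval of length $l$, with endpoint values bounded by $K$, is $\epsilon$-close to $X$ at some time.*

(d) *Under (P1), a bounded function which solves (P) on every $[0,T]$ is overtaking optimal.*

**LEMMA 2.2.** *Let $a,r>0$. Let $z$ be $C^1$ and piecewise $C^2$ on an interval $J$, with $z\cdot z''\ge a$ wherever $|z|>r$. If $|z(t_0)|>r$ and $(z\cdot z')(t_0)\ge0$ (respectively $\le0$), then*
$$|z(t)|^2\ge|z(t_0)|^2+a(t-t_0)^2$$
*for $t\ge t_0$ (respectively $t\le t_0$). Consequently:*

(a) *if $J$ is compact, then $|z|\le\max\{r,\max_{\partial J}|z|\}$;*

(b) *if $|z|\le S$ on $[t_0-l,t_0+l]\subset J$ and $al^2\ge S^2$, then $|z(t_0)|\le r$.*

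PROOF. We have $(|z|^2)''\ge2a$ as long as $|z|>r$. □

The same computation gives the *barrier principle*. Suppose that $z$ is $C^1$ and solves piecewise finitely many equations $z''=G_i(z)$, with $G_i$ continuous and $z\cdot G_i(z)>0$ on the sphere $|z|=\rho$. Then $|z|$ has no interior maximum equal to $\rho$.

Under (A), choose $R(M)\ge1$ with $x\cdot F(x)\ge(M+1)|x|$ for $|x|\ge R(M)$. Lemma 2.2 applies, with $a=1$ and $r=R(M)$, whenever $|z''-F(z)|\le M$. In particular,

$$z\text{ bounded on }\mathbb R,\quad |z''-F(z)|\le M\quad\Longrightarrow\quad\|z\|\le R(M).\tag{2.1}$$

The next two lemmas require only $V\in C^1$.

**LEMMA 2.3.** *Let $\omega_1,\omega_2$ be rationally independent, let $P\in C(\mathbb T^2;\mathbb R^n)$, and suppose that $t\mapsto P(t\omega)$ is not obstructed. For every $\epsilon>0$ there is a smooth function $x(t,\theta)$ on $\mathbb R\times\mathbb R^2$, bounded together with each of its derivatives, such that*
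$$|\partial_t^2x-F(x)+P(\theta+t\omega)|\le\epsilon.\tag{2.2}$$

PROOF. Take an a.p. solution for a forcing within $\epsilon/2$ of $P(t\omega)$. Its second derivative is a.p., and Bochner–Fejér sums approximate the solution and its second derivative simultaneously. So there is a real trigonometric polynomial $x_0(t)=\sum c_\lambda e^{i\lambda t}$ satisfying (2.2) with $\theta=0$.

On the rational span of its frequencies and $\omega_1,\omega_2$, choose a $\mathbb Q$-linear map $\pi$ into $\mathbb Q^2$ with $\pi(\omega_1)=(1,0)$ and $\pi(\omega_2)=(0,1)$. Set
$$x(t,\theta)=\sum c_\lambda e^{i(\lambda t+\pi(\lambda)\cdot\theta)}.$$
For each $\theta$, Kronecker's theorem gives $t_k$ with $e^{i\lambda t_k}\to e^{i\pi(\lambda)\cdot\theta}$ for all these finitely many frequencies, including $\omega_1,\omega_2$. Translate the inequality for $x_0$ by $t_k$ and pass to the limit. □

For a compactly supported probability measure $\mu$ on $\mathbb R^n$, put
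$$F_\mu(z)=\int F(z+y)\,d\mu(y).$$
A field $F_\mu-c$, with $c\in\mathbb R^n$, will be called an *averaged field*. Under (A), every averaged field $G$ satisfies $z\cdot G(z)/|z|\to\infty$.

**LEMMA 2.4.** *For each such $\mu$ there is a uniformly bounded sequence $y_m\in C^\infty(\mathbb R;\mathbb R^n)$ with the following property. Let $J$ be a compact interval and let $z_m\in C^2(J)$ have uniformly bounded second derivatives. If the $z_m$ are uniformly bounded, or if $F$ is periodic, then*
$$\int_J\big[F(z_m+y_m)-F_\mu(z_m)\big]\,dt\to0.$$

PROOF. Choose uniformly bounded smooth $2\pi$-periodic loops $\Gamma_m$ whose distributions converge weakly to $\mu$. Put
$$y_m(t)=\Gamma_m(\lambda_mt^2),\qquad \lambda_m=m^2(1+\|\Gamma_m'\|)^2.$$
By uniform approximation it suffices to treat $e^{ik\cdot x}$ in place of $F$.

Write $e^{ik\cdot\Gamma_m(\tau)}=\sum_jc_{j,m}e^{ij\tau}$. Then $c_{0,m}\to\int e^{ik\cdot y}d\mu$ and $\sum_j|c_{j,m}|\le1+2|k|\,\|\Gamma_m'\|$. For $j\ne0$ and large $m$, the phase $k\cdot z_m(t)+j\lambda_mt^2$ has second derivative at least $\lambda_m$ in absolute value. By van der Corput's lemma [13, Chapter VIII], the corresponding integral is $O(\lambda_m^{-1/2})$, with an absolute constant. The terms with $j\neq0$ therefore contribute $O(1/m)$. □

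Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Write
$$\chi_m^{a,b}(t)=\chi(m(t-a))\,\chi(m(b-t)).$$

## 3. Minimal functions and (STP)

In Sections 3–7 we assume (A).

For an a.p. function $q$, let $\mathcal X(q)$ be the set of bounded functions on $\mathbb R$ which solve (P) for $f_q$ on every compact interval. They solve $(\mathrm E_q)$ and obey (2.1).

**LEMMA 3.1.** *Let a.p. functions $q_k$ converge uniformly to $q$, and let $\delta_k\to0$. Let $v_k$ be uniformly bounded $\delta_k$-approximate solutions for $f_{q_k}$ on intervals exhausting $\mathbb R$. Then a subsequence converges locally uniformly to an element of $\mathcal X(q)$.*

PROOF. Comparison with affine functions bounds $v_k$ in $H^1$ on each unit interval. Pass to a weak limit in $H^1_{\rm loc}$. For compactly supported $\varphi\in H^1$, the inequality
$$\int\Big(v_k'\cdot\varphi'+\tfrac12|\varphi'|^2+V(v_k+\varphi)-V(v_k)-q_k\cdot\varphi\Big)\,dt\ge-\delta_k$$
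passes to the limit. □

Minimizers on $[-k,k]$ with zero endpoint values are uniformly bounded by Lemma 2.2(a), so $\mathcal X(q)\neq\emptyset$. Define
$$d(p)=\sup\{|x(0)-y(0)|:\ q\in\mathcal H(p),\ x,y\in\mathcal X(q)\}.$$
By (2.1), Lemma 3.1 and compactness of the hull, $d$ is upper semicontinuous in the uniform norm.

The deduction of almost periodicity from uniqueness on the hull, used next, is the classical argument of Favard and Amerio [1].

**PROPOSITION 3.2.** *Let $p\in AP_\Lambda$. Then $f_p$ has (STP) if and only if $d(p)=0$. In that case $(\mathrm E_p)$ has a solution $X\in AP_\Lambda$ whose restriction to $[0,\infty)$ is a turnpike.*

PROOF. Suppose that (STP) holds with turnpike $X$. Let $q\in\mathcal H(p)$ and $x,y\in\mathcal X(q)$. Choose $t_k\to+\infty$ with $p(\cdot+t_k)\to q$ uniformly. Take $\delta,L$ corresponding to $K=R(\|p\|)$ and a given $\epsilon$.

Minimizers on $[-L,L]$ with bounded data are bounded by Lemma 2.2(a). Hence, for large $k$, both $x$ and $y$ are $\delta$-approximate solutions on $[-L,L]$ for the forcing $p(\cdot+t_k)$. So $x(0)$ and $y(0)$ lie within $\epsilon$ of $X(t_k)$. Thus $d(p)=0$.

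Conversely, let $d(p)=0$. Then $\mathcal X(q)=\{X_q\}$ for $q\in\mathcal H(p)$, and $q\mapsto X_q(0)$ is continuous by Lemma 3.1. By the Stone–Weierstrass theorem, this map is a uniform limit of polynomials in the evaluations $q\mapsto q(s)$. Since $X_p(t)=X_{p(\cdot+t)}(0)$, we get $X:=X_p\in AP_\Lambda$.

Lemma 3.1, applied to translates, also gives:

(∗) For all $S,\epsilon>0$ there are $l,\delta>0$ such that $|v(t)-X(t)|\le\epsilon$ for every $t$ and every $\delta$-approximate solution $v$ on $[t-l,t+l]$ bounded by $S$.

Together with Proposition 2.1(a), this proves (P3).

Let $v$ be good, and let $\Delta(a,b)\geq 0$ be the excess of $I_p(a,b,v)$ over the infimum with the same endpoint values. Then $\Delta(0,b)\ge\Delta(0,a)+\Delta(a,b)$, and $\Delta(0,\cdot)$ is bounded. Therefore $\sup_b\Delta(a,b)\to0$ as $a\to\infty$. By (∗), $v-X\to0$, which proves (P1).

By Proposition 2.1(d), $X$ is overtaking optimal. Let $v$ be overtaking optimal with $v(0)=X(0)$. Then $I_p(0,T,v)-I_p(0,T,X)\to0$. Hence $v$ is good, is uniformly bounded in $H^1$ on unit intervals, and satisfies $v-X\to0$.

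Extend $v$ by $X$ to negative times, and let $\varphi\in H^1$ have compact support. An affine correction on $[T-1,T]$ makes $v+\varphi$ end at $X(T)$, at a cost $o(1)$. So
$$I_p(-T,T,v+\varphi)\ge I_p(-T,T,X)-o(1)=I_p(-T,T,v)-o(1).$$
Thus $v\in\mathcal X(p)$ and $v=X$. This is (P2), and Proposition 2.1(c) completes the proof. □

## 4. (iii) implies (i)

The sets $\{p\in AP_\Lambda:d(p)<\epsilon\}$ are open. By Proposition 3.2 and Baire's theorem, it is enough to prove that they are dense.

**PROPOSITION 4.1.** *If $V$ is convex, then $\{d=0\}$ is dense in $AP_\Lambda$.*

PROOF. Two bounded solutions $x,y$ of the same equation satisfy $(|x-y|^2)''\ge2|x'-y'|^2$. A bounded convex function on $\mathbb R$ is constant, so
$$x-y\ \text{is constant and}\ F(x)=F(y).\tag{4.1}$$

For the strictly convex potential $V+\eta|x|^2/2$ this gives uniqueness. Proposition 3.2 therefore provides, for $p\in AP_\Lambda$, a solution $X_\eta\in AP_\Lambda$ of $x''=F(x)-(p-\eta x)$. By Lemma 2.2, $\|X_\eta\|\le R(\|p\|)$, so $p-\eta X_\eta\to p$ as $\eta\to0$. It thus suffices to approximate those $p$ for which $(\mathrm E_p)$ has a solution $X\in AP_\Lambda$.

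The function $\Phi(c)=\langle V(X+c)\rangle$ is convex, superlinear and $C^1$. Its convex conjugate is differentiable almost everywhere. Hence there are $a_k\to\nabla\Phi(0)$ for which the equation $\nabla\Phi(c_k)=a_k$ has exactly one solution. Along a subsequence $c_k\to c$, and $\nabla\Phi(c)=\nabla\Phi(0)$.

The nonnegative a.p. function $c\cdot(F(X+c)-F(X))$ has mean zero, so it vanishes. Convexity gives $F(X+c)=F(X)$. Consequently
$$p_k=p+F(X+c_k)-F(X)\to p\quad\text{in }AP_\Lambda.$$

For each $q\in\mathcal H(p_k)$, equation $(\mathrm E_q)$ has a solution $Y+c_k$ with $Y\in\mathcal H(X)$. By (4.1), any bounded solution has the form $Y+c'$ with $F(Y+c')=F(Y+c_k)$. Taking means gives $\nabla\Phi(c')=a_k$, so $c'=c_k$. Thus $d(p_k)=0$. □

The next proof first subtracts a strictly convex function and then linearizes it, as in farthest point arguments [2].

**PROPOSITION 4.2.** *If $\dim_{\mathbb Q}\Lambda=1$, then $\{d<\epsilon\}$ is dense in $AP_\Lambda$ for every $\epsilon>0$.*

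PROOF. Let $p\in AP_\Lambda$ be a trigonometric polynomial. It has a period $T$ with $2\pi/T\in\Lambda$. Fix $\eta\in(0,1)$ and put $g(x)=(1+|x|^2)^{1/2}$.

Let $Z_k$ minimize the action of $f_p-\eta g(x)$ among $kT$-periodic functions. It solves $(\mathrm E_{p_k})$, where
$$p_k=p+\eta\nabla g(Z_k)\in AP_\Lambda,\qquad\|p_k-p\|\le\eta.$$
Take any $x_k\in\mathcal X(p_k)$ and put $h_k=x_k-Z_k$. By (2.1), $x_k$ and $Z_k$ are bounded in $C^2$, uniformly in $k$.

On an interval $[a,b]$ with $2\le b-a\le kT$, write the action of $f_{p_k}$ as
$$I(y)=\tilde I(y)+\eta\int_a^b\big[g(y)-g(Z_k)-\nabla g(Z_k)\cdot(y-Z_k)\big]dt.$$
Up to a constant, $\tilde I$ is the action of $f_p-\eta g$. So $Z_k$ minimizes $\tilde I$ for its endpoint values.

Let $\varphi$ be equal to $h_k$ at $a$ and $b$, zero on $[a+1,b-1]$, and affine on the two remaining intervals. With $\kappa=|h_k(a)|+|h_k(b)|$,
$$I(x_k)\le I(Z_k+\varphi)\le\tilde I(Z_k)+C\kappa\le\tilde I(x_k-\varphi)+C\kappa\le\tilde I(x_k)+2C\kappa.$$
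Since $g$ is strongly convex on bounded sets,
$$\int_a^b|h_k|^2\,dt\le C_\eta\big(|h_k(a)|+|h_k(b)|\big),\tag{4.2}$$
where $C_\eta$ does not depend on $k,a,b$.

Any locally uniform limit $h$ of translates of the $h_k$, as $k\to\infty$, is bounded, Lipschitz, and satisfies (4.2) whenever $b-a\ge2$. Hence $h\in L^2(\mathbb R)$ and $h(\pm\infty)=0$, and (4.2) gives $h=0$. Therefore $\|h_k\|\to0$ for every choice of the $x_k$. The hull of $p_k$ consists of its translates, so $d(p_k)\to0$. □

## 5. Averaged potentials

This section uses only the superlinearity of $V$.

**LEMMA 5.1.** *For any $0<r<R$ there is an averaged field $G$ with $z\cdot G(z)>0$ for $r\le|z|\le R$.*

PROOF. The functions $z\mapsto z\cdot G(z)$, with $G$ averaged, form a convex set of continuous functions on the annulus. Suppose that it misses the open cone of positive functions. By the Hahn–Banach theorem there is a probability measure $\nu$ on the annulus with $\int z\cdot G(z)\,d\nu\le0$ for every averaged $G$. Thus
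$$\int z\,d\nu=0,\qquad\int DV(y+z)z\,d\nu(z)\le0\quad\text{for all }y.\tag{5.1}$$

Restrict $V$ to the linear span of $\operatorname{supp}\nu$. The relations (5.1) do not depend on the choice of linear coordinates. We may therefore work in $\mathbb R^d$, $d\ge1$, and assume that $\int zz^{\mathsf T}d\nu$ is the identity. Let $|z|\le a$ on $\operatorname{supp}\nu$.

Put $k(s)=(1+s)^{-(d+1)/2}$ and $\psi_N(s)=\max\{1-s/N,0\}$. Multiply the inequality in (5.1) by the nonnegative, compactly supported $C^1$ function $\frac12\int_{|y|^2}^\infty k\psi_N\,ds$, and integrate by parts in $y$. We obtain
$$\int V(x)J_N(x)\,dx\le0,\qquad J_N(x)=\int\alpha\,(k\psi_N)(|x-z|^2)\,d\nu(z),\tag{5.2}$$
where $\alpha=z\cdot(x-z)$.

As $N\to\infty$, $J_N$ converges locally uniformly to $J(x)=\int\alpha\,k(|x-z|^2)\,d\nu$. Write $S=|x|^2$. For large $|x|$,
$$k(|x-z|^2)=k(S)\big(1+(d+1)\,x\cdot z/S+O(1/S)\big).$$
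Hence
$$J(x)=k(S)\big(-d+(d+1)+O(1/|x|)\big)\sim|x|^{-d-1}.$$
As $V$ is superlinear, $\int VJ\,dx=+\infty$. Fatou's lemma will contradict (5.2) once we know that $J_N\ge0$ outside a ball independent of $N$.

We have
$$J_N(x)-\psi_N(S)J(x)=\int\alpha\,k(|x-z|^2)\big[\psi_N(|x-z|^2)-\psi_N(S)\big]d\nu,\tag{5.3}$$
and $|x-z|^2=S-2\alpha-|z|^2$. Put $\Delta=\psi_N(S-a^2)-\psi_N(S)\ge0$. Take $|x|$ so large that $k(|x-z|^2)/k(S)\in[\frac12,2]$.

The integrand in (5.3) can be negative only if $\alpha<0$ and $|x-z|^2<S$. In that case $|\alpha|\le a^2/2$ and $|x-z|^2\ge S-a^2$, so the integrand is at least $-a^2k(S)\Delta$. Where $\alpha\ge a^2$, it is at least $\frac12\alpha k(S)\Delta$. Finally,
$$\int_{\{\alpha\ge a^2\}}\alpha\,d\nu\ge\tfrac12\int|x\cdot z|\,d\nu-2a^2\ge\frac{|x|}{2a}-2a^2.$$
So (5.3) is nonnegative for large $|x|$, uniformly in $N$. □

For the rest of this section let $V$ be nonconvex. Let $U$ be a mollification of $V$ by a compactly supported smooth probability density, narrow enough that $U$ is nonconvex. It is smooth and superlinear. Let $\mathcal W$ be the convex hull of the translates of $U$. The gradient of each member of $\mathcal W$ is an averaged field.

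**LEMMA 5.2.** *There are $W_0,W_1\in\mathcal W$ and $\theta_*\in(0,1)$ with the following property. If $W_\theta=(1-\theta)W_0+\theta W_1$, then $D^2W_{\theta_*}(0)$ is positive semidefinite with one-dimensional kernel, and $D^2(W_1-W_0)(0)$ is negative definite on that kernel.*

PROOF. The convex set $\mathcal A=\{D^2W(0):W\in\mathcal W\}$ contains all Hessians of $U$. It contains a positive definite matrix $A_0$, namely the Hessian of $U$ at a minimum point of $U-(1+|x|^2)^{1/2}$. Among its members that are not positive semidefinite, choose $A_1$ with the smallest number $j$ of negative eigenvalues, counted with multiplicity.

Let $\theta_*\in(0,1)$ be the first value for which $A_\theta=(1-\theta)A_0+\theta A_1$ is singular, and put $K=\ker A_{\theta_*}$. As quadratic forms on $K$, we have $A_1-A_0=-A_0/\theta_*$ and $A_1<0$. Thus $\dim K\le j$. It remains to exclude $\dim K\ge2$.

Suppose that some $B\in\mathcal A$ is not proportional to $A_0$ on $K$. For a suitable real $\tau$, the form $B+\tau(A_1-A_0)$ is positive at some $v_+\in K$ and negative at some $v_-\in K$. For small $\epsilon>0$, the matrix
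$$(1-\epsilon)A_{\theta_*+\epsilon\tau}+\epsilon B=(1-\epsilon)A_{\theta_*}+\epsilon\big(B+\tau(A_1-A_0)\big)+O(\epsilon^2)$$
belongs to $\mathcal A$, is negative at $v_-$, and is positive definite on $K^\perp\oplus\mathbb Rv_+$. It has between 1 and $\dim K-1$ negative eigenvalues, contrary to the choice of $j$.

Hence $D^2U(y)|_K=\lambda(y)A_0|_K$ for all $y$. If $\dim K\ge2$, then in $A_0$-orthonormal coordinates on $K$, with $l\ne i$,
$$\partial_i\lambda=\partial_i\partial_l^2U=\partial_l(\partial_i\partial_lU)=0.$$
So $U$ is quadratic on every plane $y+K$, and superlinearity forces $\lambda>0$. Then every member of $\mathcal A$ is positive definite on $K$, which is false for $A_{\theta_*}$. □

**LEMMA 5.3.** *There are $W\in\mathcal W$ and a unit vector $e$ such that*
$$D^2W(0)\ge0,\qquad\ker D^2W(0)=\mathbb Re,\qquad\partial_e^3W(0)>0.$$

PROOF. Assume the contrary. Since $\mathcal W$ is translation invariant and $e$ may be replaced by $-e$, we have:

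(N) If $W\in\mathcal W$, $D^2W(x)\ge0$ and $\ker D^2W(x)=\mathbb Re$, then $\partial_e^3W(x)=0$.

*Step 1. A curve of degenerate points.* Near $(0,\theta_*)$, the least eigenvalue $\lambda(x,\theta)$ of $D^2W_\theta(x)$ is simple and smooth, with a smooth unit eigenvector $e(x,\theta)$. Also $\partial_\theta\lambda<0$, so $\{\lambda=0\}$ is a smooth hypersurface. The derivative of $\lambda$ along $(e,0)$ is $\partial_e^3W_\theta$. By (N), the field $(e,0)$ is tangent to the hypersurface.

Put $W=W_{\theta_*}$. The integral curve through $(0,\theta_*)$ gives a regular curve $\gamma(\sigma)$, for small $|\sigma|$, along which $D^2W\ge0$ has kernel $\mathbb R\gamma'$. Write $e=\gamma'(\sigma)$, $b=\gamma''(\sigma)$ and $A=D^2W(\gamma(\sigma))$. For fixed $\sigma$, the symbols $\partial_e,\partial_b$ denote operators with constant coefficients. Differentiating $Ae=0$ gives
$$Ab=-\nabla\partial_e^2W(\gamma(\sigma)).\tag{5.4}$$

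We record that
$$\text{no identity }\ \partial_e^3U\equiv c\,\partial_e^2U\ \text{ with a constant }c\text{ can hold.}\tag{5.5}$$
If $c\ne0$, such an identity would make $U$ grow at most linearly at one end of each line parallel to $e$. If $c=0$, then $U$ would be quadratic on these lines. Superlinearity would give $\partial_e^2U>0$ everywhere, contrary to $Ae=0$.

*Step 2. A differential equation for $U$.* Fix $\sigma$, put $x=\gamma(\sigma)$, and let $Y$ be any translate of $U$. By the implicit function theorem there is a smooth $\theta(\epsilon)$, with $\theta(0)=\theta_*$, such that the Hessian at $x$ of
$$W^\epsilon=(1-\epsilon)W_{\theta(\epsilon)}+\epsilon Y$$
has simple least eigenvalue zero. Let $e_\epsilon$ be a smooth null vector with $e_0=e$. Denote the derivatives at $\epsilon=0$ by $\dot e$ and
$$Z=Y-W+\theta'(0)(W_1-W_0).$$

Differentiating $D^2W^\epsilon(x)e_\epsilon=0$ gives $D^2Z(x)e+A\dot e=0$. In particular $\partial_e^2Z(x)=0$. For small $\epsilon\ge0$, (N) applies to $W^\epsilon$. Differentiating it and using (5.4), we get
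$$0=\partial_e^3Z(x)-3\dot e\cdot Ab=(\partial_e^3+3\partial_e\partial_b)Z(x).$$

Since $\partial_e^2(W_1-W_0)(x)\ne0$, there is a smooth function $k(\sigma)$, independent of $Y$, such that
$$\mathcal L_\sigma=\partial_e^3+3\partial_e\partial_b+k(\sigma)\partial_e^2$$
annihilates $W_1-W_0$ at $x$. It also annihilates $W$ and $Z$ at $x$, so $\mathcal L_\sigma Y(x)=0$. As $Y$ is an arbitrary translate, $\mathcal L_\sigma U\equiv0$ on $\mathbb R^n$.

Reparametrize $\gamma$ by a local solution of $3\varphi''=k(\varphi)\varphi'^2$ with $\varphi(0)=0$, $\varphi'(0)=1$. This removes the last term of $\mathcal L_\sigma$. For all small $\sigma$ we now have
$$E_1U\equiv0,\qquad E_1=\partial_e^3+3\partial_e\partial_b.\tag{5.6}$$

*Step 3. Elimination.* Differentiate the constant function $\nabla W\circ\gamma$ three times. This gives $A\gamma'''+\nabla(E_1W)(\gamma)=0$. By (5.6), $E_1W\equiv0$. Hence $\gamma'''=\kappa(\sigma)e$ with $\kappa$ smooth, that is, $e'=b$ and $b'=\kappa e$.

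Differentiating (5.6) twice in $\sigma$ shows that $U$ is annihilated by
$$E_2=\partial_e^2\partial_b+\partial_b^2+\kappa\partial_e^2,\qquad E_3=2\partial_e\partial_b^2+\kappa\partial_e^3+4\kappa\partial_e\partial_b+\kappa'\partial_e^2.$$
It is therefore annihilated by
$$E_3+\partial_eE_2-\partial_bE_1-\tfrac43\kappa E_1=\tfrac23\kappa\partial_e^3+\kappa'\partial_e^2.$$
By (5.5), $\kappa\equiv0$. So $b$ is constant, and $b\ne0$ by (5.5) and (5.6).

Thus $\gamma$ is a polynomial curve of degree two. Extend it to all real $\sigma$. Identity (5.6) is polynomial in $\sigma$, so it remains valid, and it gives $(U\circ\gamma)'''\equiv0$. Hence $U(\gamma(\sigma))=O(\sigma^2)=O(|\gamma(\sigma)|)$ as $\sigma\to\infty$. This contradicts superlinearity. □

## 6. Basic lemma

In this section $V$ is nonconvex.

**LEMMA 6.1.** *There are a smooth averaged field $H$ with $H(0)=0$ and $DH(0)>0$, a unit vector $e$, and numbers $\rho,\ell,r_0>0$ with the following property. Suppose that*
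$$z''=H(z)+se,\qquad|z|\le\rho\ \text{ on }[0,\ell],\qquad0\le s\le\rho^2,$$
*and that*
$$\big(|z(0)|\le r_0\ \text{ or }\ (z\cdot z')(0)\ge0\big),\qquad\big(|z(\ell)|\le r_0\ \text{ or }\ (z\cdot z')(\ell)\le0\big).\tag{6.1}$$
*Then $\max|z|<\rho$ and $s<\rho^2$.*

PROOF. Take $W,e$ from Lemma 5.3. Put $A=D^2W(0)$ and $\beta=\frac12\partial_e^3W(0)>0$. Fix $\lambda>0$ with $\lambda^2>\max\{8,64/\beta\}$. For small $\rho$ set
$$H(z)=\nabla W(z+\rho^2e)-\nabla W(\rho^2e),\qquad\ell=\lambda\rho^{-1/2}.$$
The least eigenvalue of $DH(0)$ is $2\beta\rho^2+O(\rho^4)>0$.

It suffices to prove the assertion, for some small $\rho$, with (6.1) replaced by
$$(z\cdot z')(0)\ge0\ge(z\cdot z')(\ell).\tag{6.2}$$
Indeed, for fixed $\rho$ the pairs $(s,z)$ form a compact set in $\mathbb R\times C^1$, and counterexamples with $r_0\to0$ would converge to one satisfying (6.2).

Suppose that there are counterexamples satisfying (6.2) for a sequence $\rho\to0$. Write $z=ue+v$ with $v\perp e$. Since $H(z)=Az+\frac12D^3W(0)[z,z,\cdot]+O(\rho^3)$,
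$$v''=Av+O(\rho^2),\qquad u''=\beta u^2+s+O(\rho|v|+\rho^3).$$
The matrix $A$ is positive definite on $e^\perp$, so $z\cdot z''\ge c|v|^2-C\rho^3$ with $c>0$. Integration by parts and (6.2) give
$$\int_0^\ell(|z'|^2+c|v|^2)\,dt\le C\rho^{5/2}.$$
Hence $\max|v|^2\le C\rho^{5/2}$.

Moreover, $(|v|^2)''\ge2c|v|^2-C\rho^2|v|\ge-C\rho^4$. Taylor's formula over the whole interval gives
$$(v\cdot v')(0)\le C(\rho^{5/2}/\ell+\rho^4\ell)\le C\rho^3,$$
and likewise $(v\cdot v')(\ell)\ge-C\rho^3$. By (6.2), $(uu')(0)\ge-C\rho^3$ and $(uu')(\ell)\le C\rho^3$.

It follows that a subsequence of the functions $\tau\mapsto\rho^{-1}u(\rho^{-1/2}\tau)$ converges in $C^1[0,\lambda]$ to a solution of
$$\zeta''=\beta\zeta^2+\sigma,\qquad(\zeta\zeta')(0)\ge0\ge(\zeta\zeta')(\lambda),\qquad0\le\sigma\le1.$$
Here either $\sigma=1$ or $M:=\max|\zeta|=1$.

The function $\zeta$ is convex. If $\zeta(0)>0$, then $\zeta'(0)\ge0$, which forces $(\zeta\zeta')(\lambda)>0$. So $\zeta(0)\le0$. Similarly $\zeta(\lambda)\le0$, and thus $\zeta\le0$ throughout. By convexity, $-M\le\zeta\le-M/2$ on an interval of length $\lambda/2$.

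A function with second derivative at least $a$ on an interval of length $l$ has oscillation at least $al^2/8$. Therefore
$$\beta M^2\lambda^2/128\le M/2,\qquad\sigma\lambda^2/8\le M.$$
By the choice of $\lambda$, we get $M<1$ and $\sigma<1$, a contradiction. □

**LEMMA 6.2 (Basic Lemma).** *There are $T>0$, $\epsilon\in(0,1]$ and a continuous function $g:[0,3]\times\mathbb R\to\mathbb R^n$, vanishing for $|t|\ge T$, with the following property. For no $L\ge T$ is there a continuous map $\xi\mapsto x_\xi$ from $[0,3]$ to $C^2([-L,L];\mathbb R^n)$ such that*
$$|x_\xi''-F(x_\xi)+g(\xi,\cdot)|\le\epsilon,\qquad|x_\xi(\pm L)|\le R(1)\quad\text{for all }\xi.\tag{6.3}$$

PROOF. *Step 1. A family of averaged equations.* Take $H,e,\rho,\ell,r_0$ from Lemma 6.1. Choose, in this order:

- $\rho_1\in(0,\rho)$ with $z\cdot H(z)>0$ for $|z|=\rho_1$;
- $r\in(0,\min\{r_0,\rho_1\})$;
- $R>\max\{\rho,R(1)\}$ with $z\cdot(H(z)+se)>0$ for $|z|=R$ and $0\le s\le\rho^2$;
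- by Lemma 5.1, an averaged field $G$ and $a>0$ with $z\cdot G(z)\ge a$ for $r\le|z|\le R$.

Put $l=R/\sqrt a$, $T_0=\ell+l$, $T_1=\ell+2l$ and $T=T_1+1$. With $[u]=\min\{1,\max\{0,u\}\}$, define for $\xi\in[0,3]$
$$\tau=T_1[\xi],\qquad b=\ell[\xi-1],\qquad s=\rho^2[\xi-2].$$
Consider the $C^1$ solutions on $[-T,T]$ of
$$z''=\begin{cases}G(z),&t\in(-\tau,0)\cup(b,\tau),\\ H(z)+se,&t\in(0,b),\\ F(z),&|t|>\tau.\end{cases}\tag{6.4}$$

Let $N_1(z)=\max_{[-T_0,T_0]}|z|$ and $N_2(z)=\max_{[0,\ell]}|z|$. Every solution bounded by $R$ has these properties:

- (C1) if $\xi=1$, then $N_1(z)<\rho_1$;
- (C2) if $1\le\xi\le2$, then $N_1(z)\ne\rho_1$;
- (C3) if $2\le\xi\le3$, then $N_2(z)\ne\rho$;
- (C4) if $\xi=3$, then $N_2(z)>\rho$.

Indeed, Lemma 2.2(b) gives (C1), and it gives $|z(\pm T_0)|\le r$ for all $\xi\ge1$. The barrier principle then gives (C2). For $\xi\ge2$, Lemma 2.2 on $[-T_0,0]$ and on $[\ell,T_0]$ shows that (6.1) holds. Lemma 6.1 gives (C3) and (C4).

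*Step 2. Realization by a forcing.* Write $G=F_\mu-c_G$ and $H=F_\nu-c_H$. Let $y_m^G,y_m^H$ be the sequences of Lemma 2.4 for $\mu,\nu$. Define
$$\alpha_m=\chi_m^{-\tau,0}+\chi_m^{b,\tau},\qquad\beta_m=\chi_m^{0,b},\qquad Y_m=\alpha_my_m^G+\beta_my_m^H,$$
$$g_m=-\partial_t^2Y_m+\alpha_mc_G+\beta_m(c_H-se).$$
These functions are continuous in $(\xi,t)$. They vanish if $\xi=0$ or $|t|\ge T_1$.

Suppose that for every $m$ there is a family $x^m_\xi$ on some interval $[-L_m,L_m]$, $L_m\ge T$, satisfying (6.3) with $g=g_m$ and $\epsilon=1/m$. Then $z=z^m_\xi:=x^m_\xi-Y_m(\xi,\cdot)$ satisfies
$$\big|z''-F(z+Y_m)+\alpha_mc_G+\beta_m(c_H-se)\big|\le1/m.$$
Apply the Arzelà–Ascoli theorem, and Lemma 2.4 on compact subintervals of the intervals in (6.4). We obtain:

(L) If, along a subsequence, $\xi_m\to\xi$ and $|z^m_{\xi_m}|\le R$ on $[-T,T]$, then a further subsequence converges in $C^1[-T,T]$ to a solution of (6.4).

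*Step 3. The contradiction.* We claim that $|z^m_\xi|<R$ on $[-L_m,L_m]$ for all $\xi$ when $m$ is large. For $\xi=0$, Lemma 2.2(a) gives the bound $R(1)<R$. If the claim fails for infinitely many $m$, continuity gives $\xi_m$ with $\max|z^m_{\xi_m}|=R$.

This maximum is not attained at $\pm L_m$. Nor is it attained at an interior point with $|t|>T_1$, since $z\cdot z''>0$ at such a point. So it is attained in $[-T_1,T_1]$. By (L), we get a solution of (6.4) whose norm has an interior maximum equal to $R$. This contradicts the barrier principle and proves the claim.

The failure of each of (C1)–(C4) is a closed condition on $(\xi,z)$. By (L), all four properties therefore hold for the family $z^m_\xi$ when $m$ is large.

This family is continuous in $\xi$. By (C1) and (C2), $N_1(z_2^m)<\rho_1$, so $N_2(z^m_2)<\rho$. By (C3), $N_2(z^m_3)<\rho$. This contradicts (C4). Hence the lemma holds with $g=g_m$ and $\epsilon=1/m$ for some $m$. □

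## 7. Proofs of Theorems 1.2 and 1.1

PROOF OF THEOREM 1.2. Let $P_0\in C(\mathbb T^2;\mathbb R^n)$, and take $g,T,\epsilon$ from Lemma 6.2. Put
$$M=\max\{\|P_0\|,\|g\|\},\qquad S=R(M+1),\qquad L=T+S.$$
The line $\mathbb R\omega$ contains no nonzero point of $2\pi\mathbb Z^2$, and $\omega_2\ne0$. So, for small $\sigma>0$, the map
$$\iota(\xi,t)=(\sigma\xi,0)+t\omega,\qquad0\le\xi\le3,\quad|t|\le L+S,$$
is an embedding into $\mathbb T^2$. Its image has area $O(\sigma)$.

By Tietze's theorem there is a continuous $P$ with $\|P\|\le M$ and $P\circ\iota=g$, which equals $P_0$ outside an arbitrarily small neighborhood of that image. Thus $P$ can be taken arbitrarily close to $P_0$ in $L^2$.

Suppose that $t\mapsto P(t\omega)$ is not obstructed. Take $x(t,\theta)$ from Lemma 2.3 and put $x_\xi(t)=x(t,(\sigma\xi,0))$. By (2.1), $\|x_\xi\|\le S$. For $T\le|t|\le L+S$ we have $|x_\xi''-F(x_\xi)|\le1$. Lemma 2.2(b) gives $|x_\xi(\pm L)|\le R(1)$. So (6.3) holds, contrary to Lemma 6.2.

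Hence $P(t\omega)$ is obstructed. The same is true for every trigonometric polynomial sufficiently close to $P$ in the uniform norm. □

PROOF OF THEOREM 1.1. Proposition 3.2 shows that (i) implies (ii). If (iii) fails, then $V$ is nonconvex and $\Lambda$ contains two rationally independent numbers. Theorem 1.2 gives an obstructed element of $AP_\Lambda$, so (ii) fails. Finally, (iii) implies (i) by Section 4. □

## 8. Proof of Theorem 1.3

We use averaging to imitate a strongly kicked pendulum, the regime known as the anti-integrable limit [3]. We then show that stretching in this regime is incompatible with uniform continuity in the phase.

*Step 1. The kicked equation.* Let $k\ne0$ be a frequency at which $V$ has a nonzero Fourier coefficient. Let $\mu_0$ be normalized Lebesgue measure on a period cell, and let $\mu_1=(1+\cos(k\cdot y+\varphi_0))\mu_0$. For a suitable $\varphi_0$ and some $a>0$,
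$$F_{\mu_0}=0,\qquad k\cdot F_{\mu_1}(z)=a\sin(k\cdot z).$$

Put $K=10^5$. For large $T$, let $h=K/(aT)<T$ and $\pi/2\le\alpha T\le3\pi/2$. Consider the $C^1$ solutions of
$$u''=\begin{cases}a\sin\big(u+K\cos(\alpha t+\vartheta)\big),&t\in(0,h)+T\mathbb Z,\\0,&\text{otherwise}.\end{cases}\tag{8.1}$$

On $[-T,T]$, the oscillation of $u'$ is at most $2ah=2K/T$. Suppose that $|u'|\le12K/T$ somewhere on this interval. Then the argument of the sine varies by $O(T^{-2})$ on $[0,h]$, and
$$u(T)-2u(0)+u(-T)=\int_{-T}^T(T-|t|)u''\,dt=K\sin\big(u(0)+K\cos\vartheta\big)+O(T^{-2}).\tag{8.2}$$
The implied constant depends only on $K$ and $a$.

The group $\Omega=\mathbb Z\omega_1+\mathbb Z\omega_2$ is dense in $\mathbb R$. Fix $T$ with $2\pi/T\in\Omega$, so large that the error in (8.2) is at most $1/2$. The rational multiples of $2\pi/T$ in $\Omega$ form a discrete set. So we can fix $\alpha\in\Omega$, in the stated range, rationally independent of $2\pi/T$.

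*Step 2. The forcing.* Let $y_m^0,y_m^1$ be the sequences of Lemma 2.4 for $\mu_0,\mu_1$. Let $Y_m$ be the smooth $T$-periodic function equal to $\chi_m^{0,h}y^1_m+\chi_m^{h,T}y^0_m$ on $[0,T]$. Put $k^*=k/|k|^2$ and
$$p_m(t)=-\frac{d^2}{dt^2}\big(Y_m(t)+K\cos(\alpha t)\,k^*\big).$$
This is a uniform limit of trigonometric polynomials of mean zero with frequencies in $\Omega$. It is enough to show that some $p_m$ is obstructed.

Assume the contrary. Apply Lemma 2.3 with frequencies $(2\pi/T,\alpha)$ and $\epsilon=1/m$, obtaining $x_m$. Set
$$z_m(t,\vartheta)=x_m(t,(0,\vartheta))-Y_m(t)-K\cos(\alpha t+\vartheta)k^*,\qquad u_m=k\cdot z_m.$$
Then
$$\big|z_m''-F\big(z_m+K\cos(\alpha t+\vartheta)k^*+Y_m\big)\big|\le1/m.$$
In particular, the $z_m''$ are uniformly bounded.

Take any integers $j_m$ and phases $\vartheta_m$ such that $|u_m'|\le12K/T$ somewhere on $[(j_m-1)T,(j_m+1)T]$. Translate time by $j_mT$ and subtract a multiple of $2\pi$ from $u_m$. By Lemma 2.4, a subsequence converges in $C^1[-T,T]$ to a solution of (8.1) for some phase.

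Consequently we can fix a large $m$ with the following property. Write $u=u_m$ and
$$\phi_j(\vartheta)=K\cos(j\alpha T+\vartheta),\quad w_j=u(jT,\cdot)+\phi_j,\quad v_j=u(jT,\cdot)-u((j-1)T,\cdot).$$
For all $j$ and $\vartheta$, if $|u'|\le12K/T$ somewhere on $[(j-1)T,(j+1)T]$, then $u'$ oscillates by less than $3K/T$ there, and
$$|v_{j+1}-v_j-K\sin w_j|\le1.\tag{8.3}$$

By the mean value theorem, (8.3) holds wherever $|v_j|\le12K$ or $|v_{j+1}|\le12K$. Since $u(\cdot,0)$ is bounded, its derivative is at most $K/T$ in absolute value at some point. Hence $|v_j(0)|\le4K$ for some $j$.

*Step 3. Marked intervals.* Put $D=800\pi$. Call a compact interval $I\subset[0,2\pi]$ *marked* if, for some $j$, we have $|v_j|\le12K$ on $I$ and one of $w_{j-1},w_j$ has oscillation at least $D$ on $I$.

Marked intervals exist. To see this, choose $j$ with $|v_j(0)|\le4K$, and let $[0,\vartheta_1]\subset[0,2\pi]$ be the maximal initial interval on which $|v_j|\le10K$.

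If $\vartheta_1<2\pi$, then $v_j$ oscillates by at least $6K$ on it. So $w_j-w_{j-1}$ oscillates by at least $2K$, and the interval is marked.

If $\vartheta_1=2\pi$, then $|v_{j+1}|\le12K$ on $[0,2\pi]$ by (8.3). Moreover,
$$w_{j+1}-2w_j+w_{j-1}=v_{j+1}-v_j-(2-2\cos\alpha T)\phi_j$$
oscillates by at least $4K-2(K+1)>4D$. Again the interval is marked.

*Step 4. The contradiction.* The functions $w_j$ have a common Lipschitz constant. So the infimum $l_0$ of the lengths of marked intervals is positive. Choose a marked $I$ with $|I|<2l_0$.

The setting is symmetric under reversal of the order of the indices. We may therefore assume that $|v_j|\le12K$ on $I$ and that $w_j$ oscillates by at least $D=400\cdot2\pi$ there. Then there is an interval $I'\subset I$, with $|I'|\le|I|/400$, on which $w_j$ oscillates by at least $2\pi$.

No subinterval of $I'$ is marked. Since $v_i=w_i-w_{i-1}-\phi_i+\phi_{i-1}$, on every subinterval of $I'$ where $|v_i|\le12K$ we have
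$$\operatorname{osc}v_i\le2D+\frac{4\pi K}{400}<\frac K8.\tag{8.4}$$

If $v_j\ge0$ somewhere on $I'$, then $v_j\ge-K/8$ on $I'$. In that case choose an interval $I''\subset I'$ on which the range of $\sin w_j$ is exactly $[-1,-\frac12]$. Otherwise choose $I''\subset I'$ on which this range is exactly $[\frac12,1]$.

In both cases (8.3) gives $|v_{j+1}|\le12K$ on $I''$. By (8.4), the oscillation of $v_{j+1}-v_j$ on $I''$ is less than $K/4$. By (8.3), it is at least $K/2-2$. This contradiction proves Theorem 1.3. □
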